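# Exponential Chain Lengths in Fully-Bayes Empirical Bayes Inference: Sharp Bounds for Normal Priors and Strongly Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m(h)$ be the marginal likelihood of a $k$-dimensional hyperparameter $h$. Doss and Linero estimate $\arg\max_h m(h)$ by putting a prior on $h$, running one Markov chain of length $n$, and maximizing a Rao-Blackwellized density estimate. They obtain the rate $n^{-1/2}$ for every fixed $k$. We determine how well such a method can scale with $k$ when $h$ is the mean of a normal prior and the likelihood is strongly log-concave. Let $F$ be the resulting bound on the fraction of missing information, with eigenvalues bounded away from 0 and 1. We allow any prior on $h$ chosen without reference to the likelihood, and any estimator computed from a stationary chain with exact parameter updates. When the range of $h$ is sufficiently wide, we find the minimax error for every $n$, up to factors polynomial in $k$ and $\log n$. The critical chain length is $\det(I-F)^{-1/2}e^{-\operatorname{tr}(F)/2+o(k)}$. Exponentially below it, no procedure improves on a single draw by more than a constant factor. For the Rao-Blackwellized estimate, with a flat prior and bounded curvature, we locate the transition to within a factor $1+o(1)$. For a normal likelihood it occurs at the exponentially larger length $\det(I-F)^{-1/2}$, and before then the estimate essentially equals one of the draws.

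*Key words and phrases:* Curse of dimensionality, fraction of missing information, hyperparameter selection, Markov chain Monte Carlo, minimax lower bound, Rao-Blackwellization.

## 1 Introduction

Suppose that data $y$ give rise to a likelihood $\ell(\theta)$, and that the prior on $\theta$ is to be taken from a family $\{\nu_h,\ h\in\mathcal H\}$, where $\mathcal H\subseteq\mathbb R^k$. The empirical Bayes choice is
$$h^*=\arg\max_h m(h),\qquad m(h)=\int \ell(\theta)\nu_h(\theta)\,d\theta ,$$
and it usually has to be found by simulation. Serial tempering (Geyer and Thompson, 1995) uses a grid in $\mathcal H$, whose size grows exponentially with $k$. Monte Carlo EM (Wei and Tanner, 1990) needs no grid, but slows down when the fraction of missing information is large.

Doss and Linero (2021) proposed the fully-Bayes empirical Bayes (FBEB) method as a scalable alternative. One places a convenient prior on $h$, which we call the hyperprior, and generates a chain $(h_1,\theta_1),\ldots,(h_n,\theta_n)$ from the joint posterior. Under a flat hyperprior, the estimate of $h^*$ is
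$$\hat h_n=\arg\max_h\ \frac1n\sum_{i=1}^n\pi_{h\,|\,(\theta_i,y)}(h). \tag{1.1}$$
They prove that $n^{1/2}(\hat h_n-h^*)$ is asymptotically normal. By comparison, the nonparametric rate for a mode is $n^{-1/(k+4)}$ (Tsybakov, 1990). Knowing the conditional density therefore removes $k$ from the rate.

This leaves open how long the chain must be before that rate takes effect. It also leaves two ways of improving the method: the hyperprior is arbitrary, and (1.1) is only one of many functions of the chain. We determine how much can be gained by using both.

We take $\nu_h=\mathcal N_k(h,I)$ and $-\nabla^2\log\ell\succeq A$, where the eigenvalues of $A$ lie in a fixed compact subset of $(0,\infty)$. This setting is favorable to the method. The function $m$ is strongly log-concave, Rao-Blackwellization is explicit, and the Gibbs sampler under the flat hyperprior has a spectral gap bounded below independently of $k$. The fraction of missing information is at most $F=(I+A)^{-1}$. Our results involve two chain lengths,
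$$N_*=\det(I-F)^{-1/2}e^{-\operatorname{tr}(F)/2}\qquad\text{and}\qquad N_{\rm RB}=\det(I-F)^{-1/2}. \tag{1.2}$$
Since $\log N_*\ge\operatorname{tr}(F^2)/4$, both $N_*$ and $N_{\rm RB}/N_*$ are exponential in $k$.

The length $N_*$ is critical for the whole approach, provided that $h^*$ is known in advance only to lie in a wide ball, the hyperprior is not tuned to the likelihood, and $\theta$ is updated exactly. Exponentially below $N_*$, every hyperprior and every estimator have worst-case error of order at least $k^{1/2}$, which a single draw already achieves. Exponentially above it, an explicit estimator has exponentially small error. We also find the minimax error at every chain length, up to polynomial factors. The length $N_{\rm RB}$ is critical for (1.1) when the likelihood is normal. Thus the chain length required by the FBEB method can be reduced by the factor $e^{\operatorname{tr}(F)/2+o(k)}$, and no further.

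The reason is geometric. The location of $h^*$ depends on the likelihood in the region where the posterior given $h=h^*$ concentrates. Making $h$ random inflates the posterior variance of $\theta$ in every direction. In high dimension this moves the draws to a larger shell, and they visit the relevant region about once in $N_*$ steps.

Section 2 states the results and relates them to earlier work. Section 3 illustrates them in the normal means model and makes a comparison with Monte Carlo EM. The proofs are in the Appendix.

## 2 Estimation of the Argmax from a Fully-Bayes Chain

We first specify the models and procedures. We then give the minimax error, analyze the estimate (1.1), and discuss related results.

### 2.1 The Models and the Procedures

Fix $0<a_-\le a_+<\infty$, and let $A=\operatorname{diag}(a_1,\ldots,a_k)$ with every $a_j\in[a_-,a_+]$. Put $F=(I+A)^{-1}$ and $\lambda=1/(1+a_-)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and the meaning of "$k$ large" depend only on $a_-$ and $a_+$. We write $|\cdot|$ for the Euclidean norm and $\nu_{h,y}$ for the posterior under the prior $\nu_h$. The conditions on the model are as follows.

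- **M1** $\Theta=\mathcal H=\mathbb R^k$ and $\nu_h=\mathcal N_k(h,I)$.
- **M2** $\ell=e^{-V}$, where $V$ is infinitely differentiable and $\nabla^2V\succeq A$.
- **M3** $|h^*|\le L$, where $L$ is known.

Differentiating under the integral gives
$$\nabla\log m(h)=E_{\nu_{h,y}}(\theta)-h,\qquad \nabla^2\log m(h)=\operatorname{Cov}_{\nu_{h,y}}(\theta)-I. \tag{2.1}$$
The covariance in (2.1) is the Jacobian of the EM map $h\mapsto E_{\nu_{h,y}}(\theta)$, that is, the fraction of missing information (Dempster et al., 1977). By the Brascamp-Lieb inequality it is at most $F$, with equality when $\nabla^2V\equiv A$. Hence $h^*$ exists and is unique, and
$$(1-\lambda)|h-h^*|\le|\nabla\log m(h)|\le|h-h^*|, \tag{2.2}$$
$$e^{-|h-h^*|^2/2}\le m(h)/m(h^*)\le e^{-(1-\lambda)|h-h^*|^2/2}. \tag{2.3}$$

A *procedure* has three ingredients. They may depend on $A$, $L$ and $n$, but not otherwise on $\ell$.

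- **P1** A hyperprior $\pi_h$. This is any nonzero Borel measure with $\int m\,d\pi_h<\infty$ for every $\ell$ satisfying M2. All probability measures and Lebesgue measure qualify.
- **P2** Markov transition functions $\Psi_\theta$ on $\mathcal H$ that leave the conditional distribution of $h$ given $\theta$ invariant. The chain starts with $(h_1,\theta_1)$ drawn from the joint posterior, and continues with $\theta_{i+1}\sim\nu_{h_i,y}$ and $h_{i+1}\sim\Psi_{\theta_{i+1}}(h_i,\cdot)$.
- **P3** An estimator $\tilde h$, which is any function, possibly randomized, of $(h_1,\theta_1),\ldots,(h_n,\theta_n)$.

This class contains (1.1), with Gibbs, Metropolis-Hastings or Hamiltonian updates of $h$. It contains the maximizer of the importance-weighted density estimate of Chen (1994) whenever the weight function does not involve $\ell$, because the likelihood cancels from that estimate. It also contains serial tempering with preset tuning constants and exact updates of $\theta$, which corresponds to a discrete hyperprior. By the *flat Gibbs chain* we mean the case where $\pi_h$ is Lebesgue measure and $\Psi_\theta(h,\cdot)=\mathcal N_k(\theta,I)$.

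The minimax error $R_n$ is the infimum of those $r$ for which some procedure satisfies
$$P(|\tilde h-h^*|\le r)\ge3/4\quad\text{for every }\ell\text{ obeying M2 and M3}.$$
The estimator $\tilde h=\theta_1$ from the flat Gibbs chain shows that $R_n\le Ck^{1/2}$; see (A.2).

### 2.2 The Minimax Error

For $1\le t\le2$ define
$$\Lambda_t=\Big\{\det(I-F)^{t-1}\det\big(I+(t-1)F\big)\Big\}^{-1/(2t)},\qquad \psi_n=\min_{1\le t\le2}\ \Lambda_t\,n^{-(1-1/t)} .$$

**Theorem 1** *Assume M1–M3, and let $k$ be large. If $L\ge k$, then for every $n\ge1$,*
$$c\,k^{-3}\,\psi_n\ \le\ R_n\ \le\ C\,k^{3/2}\{\log(kn)\}^{1/2}\,\psi_n .$$
*The upper bound holds for every $L$, and is attained using the flat Gibbs chain.*

The function $\psi_n$ has three regimes, as (A.6) shows. Let
$$N_2=N_{\rm RB}\det(I+F)^{1/2}\exp\{-\operatorname{tr}(F(I+F)^{-1})\},$$
so that $N_*<N_2<N_{\rm RB}$. For $n\le N_*$ we have $\psi_n=1$. Between $N_*$ and $N_2$, the minimizing $t$ increases from 1 to 2, and $\psi_n$ decreases more slowly than $n^{-1/2}$. For $n\ge N_2$,
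$$\psi_n=\det(I-F^2)^{-1/4}\,n^{-1/2}.$$
So the $n^{-1/2}$ rate is optimal, and its constant is exponential in $k$ for every hyperprior and estimator.

In the first regime we can remove the polynomial gap, shrink the range of $h$, and give the estimator more information.

**Theorem 2** *Assume M1–M3, and fix $\delta\in(0,1)$. There are positive constants $c_\delta$, $C_\delta$ and $k_\delta$, depending only on $\delta$, $a_-$ and $a_+$, such that the following hold for $k\ge k_\delta$ and $L\ge C_\delta k^{1/2}$.*

1. *If $n\le N_*e^{-\delta k}$, then $R_n\ge c_\delta k^{1/2}$. This remains true if we also assume $\nabla^2V\preceq A+\delta I$ and give the estimator the value of $\ell$ at every point within distance $c_\delta k^{1/2}$ of any $\theta_i$.*
2. *If $n\ge N_*e^{\delta k}$, then $R_n\le e^{-\delta^2k/4}$.*

Part 1 therefore also covers estimators that use derivatives of the likelihood at the draws, such as those based on gradient control variates.

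### 2.3 The Rao-Blackwellized Estimate

For the flat Gibbs chain, each $\theta_i$ has density $q=\ell/\!\int\ell$. Put
$$K_h(\theta)=e^{-|\theta-h|^2/2},\qquad M(h)=E_q(K_h),\qquad M^*=M(h^*).$$
Then $M\propto m$, and $\hat h_n$ maximizes $\sum_iK_h(\theta_i)$. Let $N(\ell)=1/M^*$. This is the height of the conditional density $\pi_{h\,|\,(\theta,y)}$ divided by the height of the marginal density $\pi_{h\,|\,y}$.

**Theorem 3** *Assume M1, M2 and $\nabla^2V\preceq\bar aI$. Then*
$$(1+1/\bar a)^{k/2}\le N(\ell)\le N_{\rm RB},$$
*with $N(\ell)=N_{\rm RB}$ when $\nabla^2V\equiv A$. Fix $\epsilon\in(0,1)$ and $\alpha>0$. There are $c>0$ and $k_0$, depending only on $a_-,a_+,\bar a,\epsilon,\alpha$, such that for $k\ge k_0$ and $n\le e^{\alpha k}$, the flat Gibbs chain has the following properties with probability at least $1-e^{-k/2}$.*

1. *If $n\le(1-\epsilon)N(\ell)$, every global maximizer in (1.1) satisfies*
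$$|\hat h_n-h^*|\ge ck^{1/2}\qquad\text{and}\qquad\min_i|\hat h_n-\theta_i|\le e^{-ck}.$$
2. *If $n\ge(1+\epsilon)N(\ell)$, every global maximizer satisfies $|\hat h_n-h^*|\le e^{-ck}$.*

*The same holds for the Gibbs sampler under the uniform hyperprior on any compact set containing the ball of radius $k$ about $h^*$.*

**Remark 1** Theorem 3 applies to each likelihood individually, so the failure is not confined to a least favorable case. Its last sentence covers compact hyperparameter spaces, which Doss and Linero (2021) assume.

**Remark 2** The asymptotic variance gives no warning of this failure. Let $\Sigma=H^{-1}\Omega H^{-1}$ be the sandwich covariance of $\hat h_n$, where $H=\nabla^2\log m(h^*)$ and $\Omega$ is the long-run covariance of $\nabla_hK_h(\theta_i)/M^*$ at $h^*$. Lemma 2 and (A.4) give $\operatorname{tr}\Sigma\le Ck\Lambda_2^2$. For $\nabla^2V\equiv A$ and $n=\lfloor N_{\rm RB}/2\rfloor$, it follows that
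$$\operatorname{tr}\Sigma/n\le Ck\det(I+F)^{-1/2}.$$
This is exponentially small, while the actual squared error is at least $ck$ with high probability.

### 2.4 Comparison with Other Results

**Importance Sampling** Chatterjee and Diaconis (2018) showed that an importance sampling average needs about $e^{\rm KL}$ draws when the log weights are concentrated. Here KL is the Kullback-Leibler divergence of the target from the sampling distribution. For $\nabla^2V\equiv A$ we have $\log N_*={\rm KL}(\nu_{h^*,y}\,\|\,q)$, so their result suggests this length. It concerns a particular average and a given target, however. Our bounds concern all estimators and hyperpriors, and the target has to be located. Theorem 3 shows that maximizing the average takes exponentially more than $e^{\rm KL}$ draws.

**Mode and Density Estimation** The minimax results of Tsybakov (1990) and Arias-Castro et al. (2021) are for fixed dimension. Biroli and Mézard (2024) study kernel density estimates with $n$ exponential in the dimension, and find phase transitions for the estimate at a typical point. Local extrema near the data points are studied in the theory of dense associative memories (Lucibello and Mézard, 2024). Theorem 3 concerns the global maximizer, allows Markov dependence, and identifies the critical $n$ itself and not only its exponent.

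**Efficiency of Monte Carlo Estimates** Treating simulation output as data, with part of the model regarded as unknown, follows Kong et al. (2003). Tan (2004) gives asymptotic efficiency results in that framework. Papaspiliopoulos et al. (2026) prove consistency and variance bounds for umbrella sampling estimates of the function $m$, with low-dimensional $h$ in view. We know of no earlier determination of the minimax error for $h^*$ as $k$ grows.

**Tools** Our upper bound rests on Lemma 1, which shows that the normal likelihood has the largest normalized weight moments. Its proof uses the second-order Poincaré argument of Cordero-Erausquin et al. (2004). Ammari (2026) proves a related result, that maximizing over translations restores their (B)-theorem for nonsymmetric convex sets. The use of medians of means under moments of order $t\le2$ is as in Bubeck et al. (2013).

## 3 Illustrations

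### 3.1 The Normal Means Model

Let $Y_j\,|\,\theta\sim\mathcal N(\theta^{(j)},\sigma^2)$ and $\theta^{(j)}\sim\mathcal N(h^{(j)},1)$, independently for $j=1,\ldots,k$. Then $F=\lambda I$ with $\lambda=\sigma^2/(1+\sigma^2)$, and $h^*=y$. When $\sigma=1$, the flat Gibbs chain is an autoregression with coefficient $1/2$. Nevertheless, the estimate (1.1) needs $(1+o(1))2^{k/2}$ steps to come near $y$. Table 1 compares this with the limits for the class M2 having the same $F$.

| $\lambda$ | $k^{-1}\log N_*$ | $k^{-1}\log N_2$ | $k^{-1}\log N_{\rm RB}$ |
|---|---|---|---|
| 0.1 | 0.0027 | 0.0094 | 0.0527 |
| 0.5 | 0.0966 | 0.2160 | 0.3466 |
| 0.9 | 0.7013 | 0.9985 | 1.1513 |

Table 1: Exponents of the chain lengths at which estimation becomes possible, the $n^{-1/2}$ regime begins, and the Rao-Blackwellized estimate starts to work.

### 3.2 Monte Carlo EM

The exponential cost comes from fixing the sampling distribution in advance. The following standard calculation shows this. Start at $u_0=0$, and let $u_{j+1}$ be the average of $r$ independent draws from $\nu_{u_j,y}$. The EM map is $\lambda$-Lipschitz and fixes $h^*$, so
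$$E|u_{j+1}-h^*|^2\le\lambda^2E|u_j-h^*|^2+k/r .$$
Hence $E|u_J-h^*|^2\le\lambda^{2J}L^2+k/\{r(1-\lambda^2)\}$. Under M1–M3, Monte Carlo EM thus reaches error $\epsilon\le1$ with $O(k\epsilon^{-2}\log(2+L/\epsilon))$ draws of the same kind as those in P2.

**Scope of the Results** Our results do not conflict with the theorems of Doss and Linero (2021), in which $k$ is fixed. They show that those theorems cannot be extended to a general guarantee polynomial in $k$, even with a dimension-free spectral gap and the best hyperprior. We have not determined the exponents for other families of priors. Our lower bounds do not cover hyperpriors tuned by pilot runs, or updates of $\theta$ other than exact draws.

## Appendix: Proofs

We use two standard facts about a density proportional to $e^{-U}$ with $\nabla^2U\succeq Q\succ0$ (see Bakry et al., 2014). The Brascamp-Lieb inequality states that
$$\operatorname{Var}(f)\le E(\nabla f^\top Q^{-1}\nabla f). \tag{A.1}$$
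Also, if $Q\succeq aI$ and $f$ is 1-Lipschitz, then $P(f-Ef\ge r)\le e^{-ar^2/2}$.

Under the flat hyperprior, $h$ has density proportional to $m$ and has the same mean as $\theta\sim q$. Integration by parts gives
$$k=-E\{(h-h^*)^\top\nabla\log m(h)\}\ge(1-\lambda)E|h-h^*|^2 .$$
Since $\operatorname{Cov}_q(\theta)\preceq A^{-1}$, we get $E_q|\theta-h^*|\le Ck^{1/2}$, and therefore
$$P_q\big(|\theta-h^*|>Ck^{1/2}+r\big)\le e^{-a_-r^2/2}. \tag{A.2}$$

For $B\succ0$ put $G_B(t)=-\frac12\log\det(I+tB^{-1})$. This is $\log E(e^{-t|X|^2/2})$ for $X\sim\mathcal N_k(0,B^{-1})$. Direct calculation gives
$$\log N_{\rm RB}=-G_A(1),\qquad\log\Lambda_t=G_A(t)/t-G_A(1).$$
By Jensen's inequality $\Lambda_t\ge1$, so $\psi_n\ge n^{-1/2}$.

### A.1 Two Lemmas on the Flat Gibbs Chain

Write $\|\cdot\|_t$ for the norm of $L_t(q)$.

**Lemma 1** *Under M1 and M2, $M^*\ge1/N_{\rm RB}$, and $\sup_h\|K_h\|_t\le\Lambda_tM^*$ for $1\le t\le2$.*

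*Proof.* We first show that in the setting of (A.1), with $U$ smooth and $f$ a polynomial,
$$\operatorname{Var}(f)\le\tfrac12\operatorname{tr}\{Q^{-1}\operatorname{Cov}(\nabla f)\}+(E\nabla f)^\top Q^{-1}(E\nabla f). \tag{A.3}$$
A linear change of variables reduces this to $Q=I$. Let $\mathcal Du=\Delta u-\nabla U^\top\nabla u$, and write $v(\cdot)=\operatorname{tr}\operatorname{Cov}(\cdot)$. For $u\in C_c^\infty$, Bochner's identity and (A.1) give
$$E(\mathcal Du)^2=E\|\nabla^2u\|_{\rm HS}^2+E(\nabla u^\top\nabla^2U\,\nabla u)\ge2v(\nabla u)+|E\nabla u|^2 .$$
The functions $\mathcal Du$ are dense among square-integrable functions of mean zero (Cordero-Erausquin et al., 2004). Since $E(f\,\mathcal Du)=-E(\nabla f^\top\nabla u)$,
$$\operatorname{Var}(f)=\sup_u\big\{-2E(\nabla f^\top\nabla u)-E(\mathcal Du)^2\big\}\le\tfrac12v(\nabla f)+|E\nabla f|^2 .$$
The last step splits each gradient into its mean and its centered part and completes the two squares. This proves (A.3).

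For $t>0$ let $\Phi(t,h)=\log E_q(K_h^t)$ and $Q=A+tI$. The density proportional to $qK_h^t$ has a potential with Hessian at least $Q$. Hence $\nabla_h^2\Phi\preceq t^2Q^{-1}-tI\prec0$. So $\Phi(t,\cdot)$ has a unique maximizer $h(t)$, which is smooth in $t$ by the implicit function theorem. Put $G(t)=\Phi(t,h(t))$.

Let $X=\theta-h(t)$, where $\theta$ has density proportional to $qK_{h(t)}^t$. The first-order condition is $EX=0$, and (A.1) gives $\operatorname{Cov}(X)\preceq Q^{-1}$. Thus
$$G'(t)=-\tfrac12E|X|^2\ge-\tfrac12\operatorname{tr}Q^{-1}=G_A'(t).$$
Let $w=h'(t)$. Because $\nabla_h\Phi=0$ at $h(t)$, $G''(t)$ equals the second derivative of $\Phi$ in the direction $(1,w)$. At $s=0$, the exponent $-(t+s)|X-sw|^2/2$ has first derivative $-|X|^2/2+tw^\top X$ and second derivative $2w^\top X-t|w|^2$. By (A.3),
$$\begin{aligned}G''(t)&=\operatorname{Var}\big(|X|^2/2-tw^\top X\big)-t|w|^2\\&\le\tfrac12\operatorname{tr}Q^{-2}+t^2w^\top Q^{-1}w-t|w|^2\ \le\ \tfrac12\operatorname{tr}Q^{-2}=G_A''(t).\end{aligned}$$
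Since $\Phi(t,0)\le G(t)\le0$, we have $G(0+)=0$. So $G-G_A$ is nondecreasing and concave, and vanishes at $0+$. It follows that $G(1)\ge G_A(1)$, and that $G(t)-G_A(t)\le t\{G(1)-G_A(1)\}$ for $t\ge1$. As $G(1)=\log M^*$, these are the two assertions. ∎

The gradient satisfies a similar bound. We have $|\nabla_hK_h|\le k^{1/2}K_h^{1-1/k}$ and $(\Lambda_tM^*)^{-1/k}\le N_{\rm RB}^{1/k}\le C$. Jensen's inequality then gives
$$\sup_h\big\|\,|\nabla_hK_h|\,\big\|_t\le k^{1/2}(\Lambda_tM^*)^{1-1/k}\le Ck^{1/2}\Lambda_tM^*. \tag{A.4}$$

**Lemma 2** *Under M1 and M2, the sequence $(\theta_i)$ of the flat Gibbs chain is a reversible Markov chain. Its transition operator $\mathsf P$ has norm at most $\lambda$ on the mean-zero subspace of $L_2(q)$.*

*Proof.* Reversibility holds for either component of a two-block Gibbs sampler. Let $f$ be Lipschitz with mean zero, and put $g(h)=E_{\nu_{h,y}}(f)$. For a unit vector $w$, (A.1) gives
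$$|w^\top\nabla g|=|\operatorname{Cov}_{\nu_{h,y}}(f,w^\top\theta)|\le\lambda\operatorname{Lip}(f).$$
Since $\mathsf Pf$ is a Gaussian convolution of $g$, we have $\operatorname{Lip}(\mathsf Pf)\le\lambda\operatorname{Lip}(f)$. By (A.1), $\|\mathsf P^jf\|_2\le C\lambda^j\operatorname{Lip}(f)$ for all $j$. The spectral measure of $f$ is therefore supported in $[-\lambda,\lambda]$. Such functions $f$ are dense in the mean-zero subspace. ∎

### A.2 The Upper Bounds

*Step 1: block averages.* Consider the linear map $f\mapsto b^{-1}\sum_{i\le b}\{f(\theta_i)-E_qf\}$. Its norm is at most 2 on $L_1$, and at most $Cb^{-1/2}$ on $L_2$ by Lemma 2. By Riesz-Thorin interpolation,
$$E\Big|\frac1b\sum_{i\le b}f(\theta_i)-E_qf\Big|\le Cb^{-(1-1/t)}\|f\|_t,\qquad1\le t\le2. \tag{A.5}$$

By (A.2), choose $r_0=Ck^{1/2}$ so that $P(|\theta_1-h^*|\le r_0-1)\ge7/8$. Let $\Gamma=(nk^{1/2})^{-1}\mathbb Z^k$, and let $\Gamma^*$ be the part of $\Gamma$ within distance $2r_0$ of $h^*$. Then $\Gamma^*$ has at most $(Ckn)^k$ points. Let $J$ be the least odd integer with $2^J\ge8(k+1)(Ckn)^k$, so that $J\le Ck\log(kn)$. Fix an integer $d$ with $\lambda^d\le1/32$, and put
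$$\varepsilon=C_1(kJ)^{1/2}\psi_n,$$
where $C_1$ is a large constant. We will construct an estimator with error at most $Ck^{1/2}\varepsilon$ with probability at least $3/4$. This is the upper bound in Theorem 1.

If $\varepsilon>1/20$, the estimator $\theta_1$ suffices. Otherwise $n\ge2(d+1)J$, because $\psi_n\ge n^{-1/2}$ and $C_1$ is large. The chain then contains $J$ blocks of a common length $b\ge n/(2J)$, separated by at least $d$ steps. Let $f$ be $K_h$ or a coordinate of $\nabla_hK_h$. Call a block *bad* if its average of $f$ differs from $E_qf$ by more than $\varepsilon M^*$. Apply Lemma 1, (A.4) and (A.5) at the $t$ that attains $\psi_n$. By Markov's inequality, a block is bad with probability at most $2^{-10}$ when $C_1$ is large.

*Step 2: medians.* Define
$$\mathsf Tu(x)=E\big[1\{(\theta_1,\ldots,\theta_b)\text{ is bad}\}\,u(\theta_b)\ \big|\ \theta_1=x\big].$$
On $L_2(q)$ we have $\|\mathsf T\|\le1$ and $\|\mathsf T1\|_2\le1/32$. Splitting a function into its mean and its centered part shows that $\|\mathsf T\mathsf P^j\|\le1/32+\lambda^j\le1/16$ for $j\ge d$. The probability that $s$ specified blocks are all bad has the form $\langle1,\mathsf T\mathsf P^{j_1}\cdots\mathsf T\mathsf P^{j_s}1\rangle$ with every $j_i\ge d$, so it is at most $16^{-s}$. Hence the median of the block averages is in error by more than $\varepsilon M^*$ with probability at most $2^J16^{-J/2}=2^{-J}$.

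Let $\widetilde M(h)$ and $\widetilde D(h)$ be these medians for $K_h$ and, coordinatewise, for $\nabla_hK_h$. With probability at least $3/4$, we have $|\theta_1-h^*|\le r_0-1$ and
$$|\widetilde M(h)-M(h)|\le\varepsilon M^*,\qquad|\widetilde D(h)-\nabla M(h)|\le k^{1/2}\varepsilon M^*\qquad\text{for all }h\in\Gamma^* .$$
We work on this event.

*Step 3: the estimator.* Let $\Gamma_1$ be the part of $\Gamma$ within distance $r_0$ of $\theta_1$. Retain the points of $\Gamma_1$ at which $\widetilde M\ge\frac12\max_{\Gamma_1}\widetilde M$, and let $\tilde h$ minimize $|\widetilde D|$ among them.

We have $\Gamma_1\subseteq\Gamma^*$, and $\Gamma_1$ contains a point $h^\circ$ with $|h^\circ-h^*|\le1/(2n)$. By (2.3), $\widetilde M(h^\circ)\ge0.83M^*$, while $\max_{\Gamma_1}\widetilde M\le1.05M^*$. So $h^\circ$ is retained, and every retained point has $M\ge M^*/3$. Also,
$$|\nabla M(\tilde h)|\le|\nabla M(h^\circ)|+2k^{1/2}\varepsilon M^*\le\{1/(2n)+2k^{1/2}\varepsilon\}M^* .$$
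Dividing by $M(\tilde h)$ and using (2.2) gives $|\tilde h-h^*|\le Ck^{1/2}\varepsilon$, as required.

For Part 2 of Theorem 2, note that $R_n$ is nonincreasing, so we may take $n=\lceil N_*e^{\delta k}\rceil$. Choose $t=1+\delta$ and use $\log(1+x)\ge x-x^2/2$. This gives
$$(1+\delta)\log\psi_n\le\delta\log(N_*/n)+\delta^2k/4\le-3\delta^2k/4 .$$
Thus $\psi_n\le e^{-3\delta^2k/8}$, and the polynomial factor is absorbed for large $k$. ∎

### A.3 Reduction of the Lower Bounds

The next lemma handles all hyperpriors at once. It says that no hyperprior can pull the draws toward the center of the likelihood for every possible center. For $B\succeq A$ let
$$\ell_z(\theta)=\exp\{-(\theta-z)^\top B(\theta-z)/2\}.$$
The marginal likelihood for $\ell_z$ is maximized at $z$. Let $q_z$ be the marginal posterior of $\theta$ under $\ell_z$ and the given hyperprior.

**Lemma 3** *Let $L\ge Ck^{1/2}$ and $t>0$. For every hyperprior there is a $z$ with $|z|\le L/2$ and*
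$$E_{q_z}(K_z^t)\le4\exp\{G_B(t)+Ck^2/L^2\}.$$

*Proof.* Let $\phi$ be the convolution of $\int\nu_h\,\pi_h(dh)$ with the $\mathcal N_k(0,(B+tI)^{-1})$ density. Let $\gamma$ be the $\mathcal N_k(0,B^{-1}-(B+tI)^{-1})$ density. By P1, both $\phi$ and $\phi*\gamma$ are finite and positive, and
$$E_{q_z}(K_z^t)=e^{G_B(t)}\,\phi(z)/(\phi*\gamma)(z).$$
Let $\mathcal S$ be the ball of radius $L/2$ about the origin. Since $\gamma$ is even and $x+1/x\ge2$, symmetrizing in $z$ and $z'$ gives
$$\int_{\mathcal S}\frac{\phi*\gamma}{\phi}\ \ge\ \int_{\mathcal S}\!\int_{\mathcal S}\gamma(z-z')\frac{\phi(z')}{\phi(z)}\,dz'dz\ \ge\ \int_{\mathcal S}\!\int_{\mathcal S}\gamma(z-z')\,dz'dz .$$
So at some $z\in\mathcal S$ the ratio $(\phi*\gamma)/\phi$ is at least $P(U+Z\in\mathcal S)$, where $U$ is uniform on $\mathcal S$ and $Z\sim\gamma$ is independent of $U$.

Given $U$, the event $\{|Z|^2\le2k/a_-,\ U^\top Z\le0\}$ has probability at least $1/4$, by Markov's inequality and symmetry. Therefore
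$$P(U+Z\in\mathcal S)\ge\tfrac14P\big(|U|^2\le L^2/4-2k/a_-\big)=\tfrac14\Big(1-\frac{8k}{a_-L^2}\Big)^{k/2}\ge\tfrac14e^{-Ck^2/L^2}.\qquad∎$$

Fix a procedure. We will compare $\ell_z$ with a likelihood $\ell_ze^{-u}$. Let $P_0$ and $P_1$ be the corresponding laws of the chain, and let $m_0$ and $m_1$ be the marginal likelihoods. Let $z_1=\arg\max m_1$. Because $\Psi_\theta$ does not depend on the likelihood,
$$\frac{dP_1}{dP_0}=\frac{e^{-u(\theta_1)}}{E_{q_z}(e^{-u})}\prod_{i=2}^n\frac{e^{-u(\theta_i)}}{E_{\nu_{h_{i-1},y}}(e^{-u})},$$
where the posteriors in the denominators are computed under $\ell_z$. This has two consequences.

- **(a)** If $u\ge0$, then $dP_1/dP_0\ge1$ on every path with $u(\theta_i)=0$ for all $i$.
- **(b)** If $|u|\le1$, then stationarity and $\log x\le x-1$ give
$${\rm KL}(P_0\|P_1)\le nE_{q_z}(u+e^{-u}-1)\le nE_{q_z}(u^2).$$

Below we write $x=\theta-z$, with coordinates $x_1,\ldots,x_k$.

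### A.4 The Lower Bound in Theorem 1

*Step 1: choice of a shell.* Let $B=A+I/k$ and $G=G_B$. Since $|G-G_A|\le C$ on $[1,2]$, the number $\psi_n$ is within a constant factor of
$$\psi=\min_{1\le t\le2}\exp\{G(t)/t-G(1)-(1-1/t)\log n\}.$$
The derivative of the exponent is
$$t^{-2}\log(n_t/n),\qquad\text{where }\log n_t=tG'(t)-G(t). \tag{A.6}$$
The function $n_t$ is increasing. With $A$ in place of $B$, its values at $t=1$ and $t=2$ are $N_*$ and $N_2$, which gives the three regimes of Section 2.2.

From now on let $t$ be the minimizer. Then $n=n_t$, or $t=1$ and $n\le n_t$, or $t=2$ and $n\ge n_t$. In each case $(n_t/n)^{1-1/t}=\min\{1,(n_t/n)^{1/2}\}$. Put $\rho=-G'(t)$, so that $n_t=e^{-t\rho-G(t)}$. We obtain
$$\psi=e^{(t-1)\rho+G(t)-G(1)}\min\{1,(n_t/n)^{1/2}\}. \tag{A.7}$$

Let $\mu_s=\mathcal N_k(0,(B+sI)^{-1})$. Then $\rho$ is the mean of $|x|^2/2$ under $\mu_t$. There is a constant $W$ such that, for large $k$,
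$$\mu_t\big(1\le|x_1|\le2,\ \big||x|^2/2-\rho\big|\le W\big)\ge ck^{-1/2}. \tag{A.8}$$
Indeed, by the Berry-Esseen theorem, $\sum_{j\ge2}x_j^2/2$ lies within $W-2$ of its mean with probability at least $\{c(W-2)-C\}k^{-1/2}$. We take $W$ large and use the independence of $x_1$.

*Step 2: the alternative.* Fix a smooth $\zeta\colon\mathbb R\to[0,1]$ that equals 1 on $[-W,W]$ and vanishes outside $[-W-1,W+1]$. Take $z$ from Lemma 3, and put
$$u(\theta)=\varepsilon\,x_1\,\zeta(|x|^2/2-\rho),\qquad\varepsilon=c_1k^{-5/2}\min\{1,(n_t/n)^{1/2}\}.$$
On the support of $u$ we have $|x|\le Ck^{1/2}$. Hence $|u|\le C\varepsilon k^{1/2}$ and $\|\nabla^2u\|\le C\varepsilon k^{3/2}$. For small $c_1$ we get $|u|\le1$ and $B+\nabla^2u\succeq A$, so the alternative satisfies M2.

By (b), Markov's inequality, Lemma 3 and $L\ge k$,
$$\begin{aligned}{\rm KL}(P_0\|P_1)&\le Cn\varepsilon^2k\ q_z\big(|x|^2/2\le\rho+W+1\big)\\&\le Cn\varepsilon^2k\,e^{t\rho}E_{q_z}(K_z^t)\ \le\ Cn\varepsilon^2k/n_t\ \le\ 1/8 .\end{aligned}$$
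By Pinsker's inequality, $P_0$ and $P_1$ are within $1/4$ in total variation.

*Step 3: separation.* By (2.1),
$$\nabla\log m_1(z)=E_{\mu_1}(xe^{-u})/E_{\mu_1}(e^{-u}).$$
This has norm at most $Ck^{1/2}$. By (2.2), $|z_1-z|\le L/2$, so M3 holds. Since $u$ is odd in $x_1$, (2.2) also gives
$$|z_1-z|\ge e^{-1}E_{\mu_1}(x_1\sinh u)\ge e^{-1}\varepsilon\,E_{\mu_1}\{x_1^2\,\zeta(|x|^2/2-\rho)\}.$$
Now $d\mu_1/d\mu_t=\exp\{(t-1)|x|^2/2+G(t)-G(1)\}$. So (A.8) and (A.7) yield
$$|z_1-z|\ge c\,\varepsilon k^{-1/2}e^{(t-1)\rho+G(t)-G(1)}\ge ck^{-3}\psi_n .$$
Suppose an estimator had error less than $|z_1-z|/2$ with probability at least $3/4$ under both laws. The total variation distance would then be at least $1/2$, a contradiction. ∎

### A.5 Part 1 of Theorem 2

*Step 1: the alternative.* Let $\eta\in(0,1)$ be a small constant, to be chosen in terms of $\delta$. Let $k$ be large in terms of $\eta$, and let $L\ge C(k/\eta)^{1/2}$. With $e_1$ the first coordinate vector, put
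$$B=A+\eta^2I,\qquad\beta=\eta k^{1/2},\qquad r=(\operatorname{tr}F)^{1/2}+2\beta+3 .$$
Take $z$ from Lemma 3 with $t=1$. Fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$, and define
$$u(\theta)=\eta^3k\,\chi\Big(1+\frac{r^2-|x-\beta e_1|^2}{2\eta k}\Big)\ \ge0 .$$
This vanishes when $|x-\beta e_1|^2\ge r^2+2\eta k$. Let $\omega(x)\in[0,1]$ denote $\chi'$ at the same argument, so that $\omega=1$ when $|x-\beta e_1|\le r$. Then
$$\nabla u=-\eta^2\omega\,(x-\beta e_1),\qquad\nabla^2u=-\eta^2\omega I+(\eta/k)\chi''\,(x-\beta e_1)(x-\beta e_1)^\top .$$
Consequently $A\preceq B+\nabla^2u\preceq A+C\eta I$.

*Step 2: separation.* Let $X=\theta-z$, where $\theta$ is drawn from the posterior given $h=z$ under the alternative. By (A.1), $\operatorname{Cov}(X)\preceq F$. By symmetry in the other coordinates, $EX=\xi e_1$ for some $\xi$. The gradient of the log density has mean zero, so
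$$(1+a_1+\eta^2)\xi=\eta^2E\{\omega(X)(X_1-\beta)\}.$$
Since $E|X_1|\le|\xi|+1$, this implies
$$|\xi|\le1+\beta\qquad\text{and}\qquad(1+a_1+2\eta^2)|\xi|\ge\eta^2\{\beta\,E\omega(X)-1\}.$$
The variable $|X-EX|$ has mean at most $(\operatorname{tr}F)^{1/2}$ and, by (A.1), variance at most 1. Chebyshev's inequality and the first bound give $P(|X-\beta e_1|\le r)\ge3/4$. Hence $E\omega(X)\ge3/4$, and the second bound gives $|\xi|\ge c\eta^3k^{1/2}$. As $\nabla\log m_1(z)=\xi e_1$, (2.2) shows that
$$c\eta^3k^{1/2}\le|z_1-z|\le Ck^{1/2}\le L/2 .$$

*Step 3: the chain misses the modification.* Let $D$ be the ball about $z$ of radius $(r^2+2\eta k)^{1/2}+2\beta$. It contains every point within distance $\beta$ of the support of $u$, and its squared radius is at most $\operatorname{tr}F+C\eta k$. Also $G_B(1)\le G_A(1)+C\eta^2k$. By Markov's inequality and Lemma 3,
$$q_z(D)\le e^{\operatorname{tr}(F)/2+C\eta k}E_{q_z}(K_z)\le4e^{C\eta k}/N_* .$$
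Choose $\eta$ so that $C\eta\le\delta/2$, both here and in Step 1. Under $P_0$, the chain then enters $D$ with probability at most $4e^{-\delta k/2}<1/2$.

On paths that avoid $D$, the two likelihoods agree within distance $\beta$ of every draw. The estimator therefore receives the same input under both, including the additional values of $\ell$. Suppose its error is less than $|z_1-z|/2$ with $P_0$-probability at least $3/4$. By (a), it is then less than this distance from $z$ with $P_1$-probability greater than $1/4$. So it cannot have the same accuracy for $z_1$ with $P_1$-probability $3/4$. ∎

### A.6 Proof of Theorem 3

In this proof, constants may also depend on $\bar a$, $\epsilon$ and $\alpha$.

The upper bound on $N(\ell)$ is in Lemma 1, and equality for $\nabla^2V\equiv A$ is a Gaussian integral. For the lower bound, let $X$ be as in the proof of Lemma 1, and let $U$ be its potential. Integration by parts and the Cauchy-Schwarz inequality give
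$$k^2\le E|X|^2\,E|\nabla U|^2=E|X|^2\,E(\Delta U)\le k(\bar a+t)E|X|^2 .$$
So $G'(t)\le-k/\{2(\bar a+t)\}$ in that proof. Integrating over $(0,1)$ gives the bound.

*Step 1: the draws are isolated.* The potentials of $q$ and $\nu_{h,y}$ have Hessians at most $(\bar a+1)I$, so these densities are bounded by $\{(\bar a+1)/(2\pi)\}^{k/2}$. Given the past, a draw therefore falls in any specified ball of radius $2\kappa k^{1/2}$ with probability at most $p=(C\kappa)^k$. Fix $\kappa>0$ so that $e^{2\alpha k}p\le e^{-k}$. By union bounds and (A.2), with probability at least $1-3e^{-k}$,
$$|\theta_i-\theta_j|>2\kappa k^{1/2}\ \ (i\ne j),\qquad2\kappa k^{1/2}<|\theta_i-h^*|\le k/2\ \ (\text{all }i). \tag{A.9}$$

*Step 2: a uniform decomposition.* Put $S(h)=\sum_iK_h(\theta_i)$, $K^{\max}(h)=\max_iK_h(\theta_i)$ and $w=nM^*$. We claim that with probability at least $1-4e^{-k}$, (A.9) holds and
$$\sup_h|S(h)-nM(h)-K^{\max}(h)|\le e^{-ck}(1+w). \tag{A.10}$$

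Let $\tau=e^{-\kappa^2k/2}$ and $\bar K_h=\min(K_h,\tau)$. Under (A.9), at most one term of $S(h)$ exceeds $\tau$. Therefore
$$S(h)-\sum_i\bar K_h(\theta_i)=(K^{\max}(h)-\tau)_+ .$$
In addition, $0\le nM(h)-nE_q(\bar K_h)\le np\le e^{-k}$.

For the truncated sum we use Bernstein's inequality for Markov chains (Jiang et al., 2018). Consider a stationary chain whose operator has norm at most $\lambda<1$ on mean-zero functions, and a mean-zero $f$ with $|f|\le\tau$. The inequality states that
$$P\Big(\Big|\sum_{i\le n}f(\theta_i)\Big|>s\Big)\le2\exp\Big\{-\frac{c_\lambda s^2}{n\operatorname{Var}(f)+\tau s}\Big\},$$
where $c_\lambda>0$ depends only on $\lambda$. Take $f=\bar K_h-E_q(\bar K_h)$, whose variance is at most $\tau M^*$, and $s=\tau^{1/4}(1+w)$. The bound is then at most $2\exp(-c\tau^{-1/2})$, which is doubly exponentially small in $k$.

We may thus take a union bound over an $(e^{-k}/n)$-net of the ball $|h-h^*|\le k$, since such a net needs at most $e^{Ck^2}$ points. Because $\bar K_h$ is 1-Lipschitz in $h$, (A.10) follows on this ball. Outside it, all three terms in (A.10) are at most $ne^{-ck^2}$, by (A.9) and (2.3). This proves the claim.

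*Step 3: comparison of the peaks.* Let $\mathcal B$ be the ball of radius $\kappa k^{1/2}$ about $h^*$. On $\mathcal B$ we have $K^{\max}\le\tau$, by (A.9). Off $\mathcal B$ we have $nM\le e^{-ck}w$, by (2.3). So, with $\varepsilon=e^{-ck}$ for a smaller $c$,
$$|S-nM|\le\varepsilon(1+w)\ \text{ on }\mathcal B,\qquad|S-K^{\max}|\le\varepsilon(1+w)\ \text{ off }\mathcal B .$$

If $w\le1-\epsilon$, then $S<1\le S(\theta_1)$ throughout $\mathcal B$. Hence $\hat h_n\notin\mathcal B$ and $K^{\max}(\hat h_n)\ge1-2\varepsilon$. This is Part 1.

If $w\ge1+\epsilon$, then off $\mathcal B$ we have $S\le1+2\varepsilon w<w-2\varepsilon w\le S(h^*)$. Hence $\hat h_n\in\mathcal B$ and $M(\hat h_n)\ge(1-4\varepsilon)M^*$. Part 2 follows from (2.3).

*Step 4: a compact hyperparameter space.* Let $\mathcal H_0$ be the compact set in the statement. The flat Gibbs chain has all $h_i\in\mathcal H_0$ except with probability at most $ne^{-ck^2}$. On such paths, the law of the restricted chain has density at least 1 relative to the law of the flat chain. So (A.9) and (A.10) hold for the restricted chain with probability at least $1-5e^{-k}$.

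In the Rao-Blackwellized estimate, the $i$th term is now divided by the $\mathcal N_k(\theta_i,I)$ probability of $\mathcal H_0$. Under (A.9) this probability is at least $1-e^{-ck^2}$. The sum therefore changes by at most $2ne^{-ck^2}$, and Step 3 applies as before. ∎
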